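# The Cost of Each Objective in Derivative-Free Composite Multiobjective Optimization in the Hölder Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often each objective must be queried to reach an $\epsilon$-Pareto critical point without worsening the starting point. The black-box part of objective $j$ is the sum of a nonconvex term, whose gradient has Hölder exponent $\beta_j\in(0,1]$, and a convex term, whose subgradients have exponent $\nu_j\in[0,1]$. Only the sum is observed. With $\beta=\min_j\beta_j$, the optimal number of first-order queries to objective $j$ in high dimension is $\widetilde\Theta(\epsilon^{-e_j})$, where
$$e_j=1+\frac1{\min\{\beta_j,\nu_j\}}\quad\text{if }\nu_j\ge\beta,\qquad e_j=\frac{(1+\nu_j)(1+3\beta)}{\beta(1+3\nu_j)}\quad\text{if }\nu_j<\beta .$$
One deterministic method attains all these bounds simultaneously. No randomized method improves any of them, even if the other objectives are given in closed form. The method also runs on function values alone, at the price of a factor $n$. We prove that its evaluation count is optimal, up to logarithms, when $\nu_j\ge\beta$ or $\nu_j=0$, in every dimension $n\gtrsim\log^2(1/\epsilon)$. This settles both the partially and the fully derivative-free problem.

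## 1 Introduction

The objectives of a multiobjective problem often come from different models, with different regularity and very different evaluation costs [6]. Descent methods, beginning with [2] and including the proximal method of [3], nevertheless evaluate every objective at every iteration. Under Hölder conditions, their complexity bounds charge all objectives for the least regular one [1, 4, 5].

We consider the problem
$$\min_{x\in\mathbb R^n}F(x),\qquad F_j=f_j+h_j,\qquad j\in\mathcal J=\{1,\dots,m\}.\tag{1}$$
Here $f_j$ is a black box and $h_j=\widetilde h_j+\delta_{\mathcal C}$ is known explicitly, with $\widetilde h_j$ finite and convex and $\mathcal C$ closed and convex.

Amaral, Assunção and Souza [1] proposed a finite-difference proximal method for (1). It needs $\mathcal O(\epsilon^{-1-1/\omega})$ iterations, where $\omega$ is the smallest Hölder exponent of the gradients $\nabla f_j$. Their method is only partially derivative-free, since nonsmooth terms must be placed in $h_j$, and they ask for a fully derivative-free one. Their test problems raise a second question. The rough terms there are convex, and $\omega\le0.003$, so the exponent in the bound exceeds $334$. Is this dependence necessary, and which objectives have to pay it?

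To treat both questions, we write $f_j=s_j+r_j$. The term $s_j$ may be nonconvex and has exponent $\beta_j$. The term $r_j$ is convex and has exponent $\nu_j$. Only their sum can be queried. The model of [1] is the case $r_j=0$, for which we may take $\nu_j=1$. The fully derivative-free model is the case $\nu_j=0$ and $h_j=\delta_{\mathcal C}$. Theorems 4.1 and 4.2 give the following costs for objective $j$, with $\beta$ and $e_j$ as in the abstract.

| | First-order queries, $n$ large | Function values, $n\gtrsim\log^2(1/\epsilon)$ |
|---|---|---|
| $\nu_j\ge\beta$ | $\Theta(\epsilon^{-e_j})$ | $\Theta(n\epsilon^{-e_j})$ |
| $0<\nu_j<\beta$ | $\widetilde\Theta(\epsilon^{-e_j})$ | $\widetilde{\mathcal O}(n\min\{n\epsilon^{-1-1/\beta},\epsilon^{-e_j}\})$ |
| $\nu_j=0$ | $\widetilde\Theta(\epsilon^{-3-1/\beta})$ | $\widetilde\Theta(n\min\{n,\epsilon^{-2}\}\,\epsilon^{-1-1/\beta})$ |

Thus, in the model of [1], each objective pays only for its own exponent. A rough convex term never raises the exponent of another objective. A rough nonconvex term does: it raises the cost of the other objectives that hide a nonsmooth convex term, even when the nonconvex term itself is known.

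Several special cases with one objective are known.

- The first-order lower bound $\epsilon^{-2}$ is due to Carmon et al. [7], and Sampaio [8] transferred it to Pareto criticality.
- Zhou, Liu and Suzuki [9] proved the first-order bound $\epsilon^{-1-1/\beta}$, already in fixed dimension.
- Xia and Yuan [10] proved that $n\epsilon^{-2}$ values are needed for Lipschitz gradients when $n\gtrsim\epsilon^{-2}\log(1/\epsilon)$.
- The case $\beta=1$, $\nu=0$ is weakly convex optimization, whose first-order complexity is $\epsilon^{-4}$ [11, 12].
- For nonsmooth convex minimization, Zhang et al. [13] proved that $\widetilde\Omega(n\min\{n,\epsilon^{-2}\})$ values are needed. They also describe a concurrent deterministic result of Kerger.

To our knowledge, neither the general exponents $e_j$ nor the coupling between objectives was known.

Our method combines the accelerated level method of Lan [14], the separate query schedules of gradient sliding [15, 16], and Gaussian-weighted centroids as used for chasing convex bodies [17]. In the lower bound, the idea of a recursive multiscale landscape appears in [9], and that of attaching an estimation task to each stage in [10]. Our tasks adapt the random maximum of [13], including its product posterior, and the smoothed maximum of [20]. We prove the properties that we need.

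Section 2 contains the definitions and auxiliary results. Section 3 describes the method. Section 4 proves the upper and lower bounds. Section 5 gives applications, and Section 6 concludes.

## 2 Notations and Auxiliary Results

Norms are Euclidean, $B(x,\rho)$ is a closed ball, and $N_{\mathcal C}$ is the normal cone. We write $\partial f_j=\nabla s_j+\partial r_j$.

**Assumption 1.** There is $M\ge1$ such that, for all $j,x,y$,
$$\|\nabla s_j(y)-\nabla s_j(x)\|\le M(\|y-x\|+\|y-x\|^{\beta_j}),\qquad \|w'-w\|\le M\|y-x\|^{\nu_j},$$
whenever $w\in\partial r_j(x)$ and $w'\in\partial r_j(y)$. Here $r_j$ is finite and convex, $\beta_j\in(0,1]$, $\nu_j\in[0,1]$, and $0^0=1$.

**Assumption 2.** The starting point $x^0\in\mathcal C$ satisfies $F_{j_0}(x^0)-\inf F_{j_0}\le\Delta$ for some $j_0$.

**Definition 1.** As in [1], a point $x\in\mathcal C$ is *$\epsilon$-Pareto critical* if
$$d\Big(0,\sum_j\gamma_j\big(\partial f_j(x)+\partial h_j(x)\big)\Big)\le\epsilon$$
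for some $\gamma$ in the unit simplex. It is an *$\epsilon$-solution* if $F(x)\le F(x^0)$ and $x$ lies within distance $\epsilon$ of an $\epsilon$-Pareto critical point.

The condition $F(x)\le F(x^0)$ prevents a method from ignoring all objectives but one. The distance tolerance is customary for nonsmooth black boxes [11]. Our method does not use it when all $\nu_j$ are positive.

A *value query* returns $f_j(x)$ exactly, for a chosen $j$ and any $x\in\mathbb R^n$. A *first-order query* also returns an element of $\partial f_j(x)$. Algorithms know $h_j$, $M$ and the exponents, and only queries are counted. Constants $C$ and implied constants may depend on $M$, $\Delta$ and the exponents, but not otherwise on $m$, nor on $n$ or $\epsilon$. A tilde hides powers of $\log(n/\epsilon)$. We put
$$\mathcal R=\{j:\nu_j\ge\beta\},\qquad \theta_j=\max\{\beta,\min\{\beta_j,\nu_j\}\},\qquad \omega=\min\{\beta,\nu_1,\dots,\nu_m\}.$$
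Then $e_j=1+1/\theta_j$ for $j\in\mathcal R$, and
$$e_j=1+\frac1\beta+\frac{2(1-\nu_j/\beta)}{1+3\nu_j}\qquad\text{for }j\notin\mathcal R.\tag{2}$$

We use three standard facts. In the first two, $X$ is an isotropic Gaussian with coordinate variance $v$ on an affine subspace, conditioned on a convex set of positive probability.

- **(F1)** If $\varphi$ is $1$-Lipschitz, then $\mathbb E e^{t(\varphi(X)-\mathbb E\varphi(X))}\le e^{vt^2/2}$ for all real $t$. This follows from Gaussian concentration and Caffarelli's contraction theorem [21].
- **(F2)** Every closed half-space containing $\mathbb EX$ has probability at least $1/e$ [22].
- **(F3)** If $w$ is uniform on the unit sphere of $\mathbb R^d$ and $\|e\|=1$, then $\mathbb P(\langle w,e\rangle\ge1/2)\le e^{-d/8}$ [23].

By (F1) for linear $\varphi$ and Jensen's inequality, every event $E$ of positive probability satisfies
$$\|\mathbb E[X\mid E]-\mathbb EX\|^2\le2v\ln(1/\mathbb P(E)).\tag{3}$$

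**Lemma 2.1.** *Let each $\varphi_j$ be the sum of a $C^1$ function and a finite convex function. For $x\in\mathcal C$, put*
$$\psi(z)=\max_j\,[(\varphi_j+h_j)(z)-(\varphi_j+h_j)(x)].$$
*Suppose that $\psi>-\sigma\rho$ on $B(x,\rho)$. Then every minimizer $\hat z$ of $\psi+\sigma\|\cdot-x\|$ on this ball is $\sigma$-Pareto critical for $(\varphi_j+h_j)_j$, and $\psi(\hat z)\le-\sigma\|\hat z-x\|$.*

*Proof.* The minimized function is lower semicontinuous, zero at $x$, and positive on the boundary. Hence $\hat z$ exists, is interior, and satisfies the last inequality. Linearizing the $C^1$ terms at $\hat z$ preserves directional derivatives there, so $\hat z$ minimizes the resulting convex function. The sum and maximum rules for subdifferentials give the claim. ∎

## 3 Proposed Method

Call a pair $(\rho,\eta)$ *admissible* if $0<3M(4\rho)^\beta\le\eta\le1$. In that case, every $\nabla s_j$ varies by at most $\eta$ over distances up to $4\rho$.

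We first construct affine models from values. For convex functions, a randomized construction is given in [18]. Ours is deterministic and uses nested scales, in the spirit of [19].

**Lemma 3.1.** *Let $(\rho,\eta)$ be admissible. For any $j$ and $y$, one can compute $\phi_{j,y}(z)=f_j(y)+\langle g,z-y\rangle$ such that, for $\|z-y\|\le2\rho$,*
$$-2\eta\|z-y\|-\eta\rho/n\le f_j(z)-\phi_{j,y}(z)\le2\eta\|z-y\|+M\|z-y\|^{1+\nu_j}.\tag{4}$$
*If $\nu_j>0$, this takes $n+1$ values, and $\|g-\nabla f_j(y)\|\le\eta$. If $\nu_j=0$, it takes $\mathcal O(n\log(2n/\eta))$ values. In both cases, one first-order query also suffices.*

*Proof.* Assumption 1 gives (4) whenever $d(g,\partial f_j(y))\le\eta$. For $\nu_j>0$, use forward differences with a step $\lambda\le1$ such that $3M\sqrt n\,\lambda^{\min\{\beta_j,\nu_j\}}\le\eta$.

Let $\nu_j=0$. Set $\eta'=\eta/(3\sqrt n)$ and $J=\lceil4M/\eta'\rceil$. Choose $\lambda\le\eta\rho/(Mn)$ with $2M\lambda^{\beta_j}\le\eta'$. In $B(y,\lambda)$, the difference quotients of $f_j$ are within $\eta'$ of those of the convex function $\varphi=r_j+\langle\nabla s_j(y),\cdot\rangle$.

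Start at $p=y$ and treat the coordinates $i=1,\dots,n$ in turn, with step $\tau_i=\lambda J^{-2i}$. For $0\le l\le J$, let $d_l$ be the difference quotient of $f_j$ between $p+l\tau_i\mathbf e_i$ and $p+(l+1)\tau_i\mathbf e_i$. We have $d_J-d_0\le M+2\eta'\le J\eta'$. Bisection that preserves $d_{l'}-d_l\le(l'-l)\eta'$ therefore finds, with $\mathcal O(\log J)$ values, an index with $d_{l+1}-d_l\le\eta'$. Set $g_i=d_l$ and move $p$ to $p+(l+1)\tau_i\mathbf e_i$.

All queries lie in $B(y,\lambda)$. The final point $y'$ is within $\tau_i/(J-1)$ of the point reached after coordinate $i$. Since $\varphi$ is $M$-Lipschitz up to a linear function, its quotients of step $\tau_i$ at these two points differ by at most $2M/(J-1)\le\eta'$.

Take $w\in\partial\varphi(y')$. Its coordinate $w_i$ lies between the backward and forward quotients at $y'$, so $d_l-2\eta'\le w_i\le d_{l+1}+2\eta'$. Hence $\|g-w\|\le\eta$. Finally, all subgradients of $\varphi$ are within $M$ of $w$, which gives
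$$-M\lambda\le\varphi(z)-\varphi(y)-\langle w,z-y\rangle\le M\|z-y\|.$$
This implies (4). ∎

### 3.1 The Method

For $j\in\mathcal R$, the method stores an approximate gradient $g_j$ and works with $\widehat F_j=\langle g_j,\cdot\rangle+h_j$. For $j\notin\mathcal R$, we put $\widehat F_j=F_j$.

The inner procedure searches $B(x,\rho)$ for a point near the levels $\Lambda_j=\widehat F_j(x)-\sigma\rho$. A *cut for $j$ at $y$* is the convex constraint $\phi_{j,y}(z)+h_j(z)\le\Lambda_j$. Let $P$ be the set of points of $B(x,\rho)$ that satisfy all cuts made so far and $\widehat F_j\le\Lambda_j$ for $j\in\mathcal R$. Let $P^-$ be the same set with each $\Lambda_j$ replaced by $\Lambda_j-\eta\rho$.

Put $\Gamma=1+\ln(9M/\eta)$ and $\alpha_i=1-i^2/(i+1)^2$. For $j\notin\mathcal R$, let $k_j\ge1$ be the least power of two such that
$$8\Gamma M\rho^{\nu_j}k_j^{-(1+3\nu_j)/2}\le\eta.\tag{5}$$
Let $\mathcal A=\{j\notin\mathcal R:k_j\le n\}$ and $\mathcal B=\{j\notin\mathcal R:k_j>n\}$. Let $k^*=\max_{j\in\mathcal A}k_j$, with $k^*=1$ if $\mathcal A$ is empty.

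**Algorithm 1. Search$(x,\rho,\eta,\sigma)$.** Report *failure* as soon as $P^-$ is empty.

- **Step 1.** Make a cut at $x$ for each $j\notin\mathcal R$, and call the resulting set $P_0$. Let $\mu$ have density $\exp(-n\|z-x\|^2/(2\rho^2))$ on the affine hull of $P_0$. Write $z(P)$ for the $\mu$-centroid of $P$. Set $\bar x=x$ and $t=0$.
- **Step 2.** Set $z=z(P)$. For each $j\in\mathcal A$ such that $i=tk_j/k^*$ is an integer, make a cut for $j$ at $(1-\alpha_i)\bar x+\alpha_iz$.
- **Step 3.** While some $j\in\mathcal B$ has $F_j(z(P))>\Lambda_j$, make a cut for this $j$ at $z(P)$.
- **Step 4.** Set $\bar x\leftarrow(1-\alpha_t)\bar x+\alpha_tz(P)$ and $t\leftarrow t+1$. If $t=k^*$, return $\bar x$. Otherwise go to Step 2.

For the outer method, let $\eta_0=\epsilon/23$ if $\omega=0$, and $\eta_0=\epsilon/(23+16/(1-2^{-\omega}))$ otherwise. Define
$$\rho_i=2^{-i-2}\Big(\frac{\eta_0}{3M}\Big)^{1/\beta},\quad R_j=\frac14\Big(\frac{\eta_0}{3M}\Big)^{1/\theta_j},\quad\eta_i=2^{-\omega i}\eta_0,\quad\sigma_0=13\eta_0,\quad\sigma_{i+1}=\sigma_i+16\eta_i.$$
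All pairs $(\rho_i,\eta_i)$ are admissible. If $\omega>0$, let $I\ge0$ be the least index with $3M\rho_I^\omega\le\eta_0$.

**Algorithm 2. Derivative-Free Multirate Method.** Start at $x=x^0$.

- **Step 1.** For each $j\in\mathcal R$, if $g_j$ is undefined or was computed farther than $R_j$ from $x$, recompute it at $x$ with error at most $\eta_0$.
- **Step 2.** Call Search$(x,\rho_0,\eta_0,\sigma_0)$. If it returns a point, move $x$ there and go to Step 1.
- **Step 3.** If $\omega=0$, return $x$. Otherwise, for $i=1,\dots,I$, call Search$(x,\rho_i,\eta_i,\sigma_i)$ until it fails, moving $x$ to each point returned.
- **Step 4.** For $j\notin\mathcal R$, compute $g_j$ at $x$ with error at most $\eta_0$. Return a minimizer over $B(x,\rho_I)$ of
$$\max_j[\langle g_j,z-x\rangle+h_j(z)-h_j(x)]+(\sigma_I+8\eta_0)\|z-x\|.$$

The next lemma shows that the centroids are well defined and that Algorithm 1 terminates.

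**Lemma 3.2.** *Let $(\rho,\eta)$ be admissible. As long as $P^-\ne\emptyset$, we have $\mu(P)\ge e^{-n\Gamma}\mu(P_0)$. Step 3 of Algorithm 1 makes at most $1+3n\Gamma$ cuts in total.*

*Proof.* By (4), $\phi_{j,y}-\phi_{j,x}\le7\eta\rho+M\rho\le8M\rho$ on the ball. So each cut is violated by at most $8M\rho$ on $P_0$, and it has slack at least $\eta\rho$ at any $z^*\in P^-$. By convexity,
$$z^*+\frac{\eta}{9M}(P_0-z^*)\subseteq P.$$
The density of $\mu$ lies in $[e^{-n/2},1]$ on the ball, which proves the first claim. A cut in Step 3 is a closed convex constraint that excludes the centroid. By (F2), it multiplies $\mu(P)$ by at most $1-1/e$. ∎

**Theorem 3.3.** *Let $(\rho,\eta)$ be admissible.*

(a) *If Algorithm 1 fails, then $\max_j[\widehat F_j(z)-\widehat F_j(x)]>-(\sigma+6\eta)\rho$ for all $z\in B(x,\rho)$.*

(b) *Otherwise it returns $\bar x\in B(x,\rho)$ with $\widehat F_j(\bar x)\le\widehat F_j(x)-(\sigma-10\eta)\rho$ for all $j$.*

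*Proof.* By (4), a point violating (a) would always belong to $P^-$.

For (b), the output is a convex combination of the centroids used in Step 4. These satisfy $\widehat F_j\le\Lambda_j$ for $j\in\mathcal R\cup\mathcal B$. Convexity settles $j\in\mathcal R$. For $j\in\mathcal B$, linearize $s_j$ at $\bar x$, with error at most $2\eta\rho$ on the ball, and apply Jensen's inequality.

Fix $j\in\mathcal A$ and write $k=k_j$, $\nu=\nu_j$. Let $\bar x_i$ and $P_{(i)}$ be the values of $\bar x$ and $P$ when $t$ reaches $ik^*/k$, and let $z_i=z(P_{(i)})$. The corresponding cut is made at $y_i=(1-\alpha_i)\bar x_i+\alpha_iz_i$. The weights in Step 4 telescope, so
$$\bar x_{i+1}=(1-\alpha_i)\bar x_i+\alpha_i\tilde z_i,$$
where $\tilde z_i$ is a convex combination of centroids of sets between $P_{(i+1)}$ and $P_{(i)}$. All these centroids satisfy the cut at $y_i$. Put $d_i=\|\tilde z_i-z_i\|$. By (3) and Lemma 3.2,
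$$\sum_{i<k}d_i^2\le\frac{2\rho^2}{n}\sum_{i<k}\ln\frac{\mu(P_{(i)})}{\mu(P_{(i+1)})}\le2\Gamma\rho^2.\tag{6}$$
This bound holds however many cuts the other objectives make.

We have $\|\bar x_{i+1}-y_i\|=\alpha_id_i\le2\alpha_i\rho$, $\|\bar x_i-y_i\|\le2\alpha_i\rho$, and $1/n\le\alpha_i\le2/(i+1)$. Apply the upper bound in (4) at $\bar x_{i+1}$, then the convexity of $\phi_{j,y_i}+h_j$, and then the lower bound in (4) at $\bar x_i$. This gives
$$F_j(\bar x_{i+1})-\Lambda_j\le(1-\alpha_i)(F_j(\bar x_i)-\Lambda_j)+9\alpha_i\eta\rho+M(\alpha_id_i)^{1+\nu}.$$
Multiply by $(i+1)^2/k^2$ and sum. Hölder's inequality, (6) and (5) yield
$$F_j(\bar x_k)-\Lambda_j\le9\eta\rho+4Mk^{-1-\nu}\sum_{i<k}d_i^{1+\nu}\le9\eta\rho+8\Gamma M\rho^{1+\nu}k^{-(1+3\nu)/2}\le10\eta\rho.\qquad∎$$

## 4 Complexity Analysis

### 4.1 Upper Bounds

**Theorem 4.1.** *Let Assumptions 1 and 2 hold and $0<\epsilon\le1/2$. Algorithm 2 returns an $\epsilon$-solution, which is itself $\epsilon$-Pareto critical if all $\nu_j>0$. Simultaneously for all $j$, the number of values of $f_j$ that it uses is*
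$$\mathcal O(n\epsilon^{-e_j})\ \text{ if }\nu_j\ge\beta,\qquad\widetilde{\mathcal O}\big(n\min\{n\epsilon^{-1-1/\beta},\epsilon^{-e_j}\}\big)\ \text{ if }\nu_j<\beta.$$
*With first-order queries, both bounds hold without the leading factor $n$.*

*Proof.* Since $\rho_0\le R_j$, after Step 1 we have
$$\|g_j-\nabla f_j\|\le2\eta_0\quad\text{on }B(x,\rho_0),\qquad j\in\mathcal R.\tag{7}$$
By Theorem 3.3(b), each successful Step 2 decreases every $F_j$ by at least $\eta_0\rho_0$. So there are at most $\Delta/(\eta_0\rho_0)$ such steps, of total length at most $\Delta/\eta_0$. When Step 2 fails, Theorem 3.3(a), Lemma 2.1 and (7) give a $21\eta_0$-Pareto critical point within distance $\rho_0\le\epsilon$. This proves correctness for $\omega=0$.

Let $\omega>0$. Two successes at index $i$ of Step 3 would move at most $\rho_{i-1}$ and decrease every $\widehat F_j$ by at least
$$2(\sigma_i-10\eta_i)\rho_i\ge(\sigma_{i-1}+6\eta_{i-1})\rho_{i-1}.$$
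This contradicts the failure at index $i-1$. Hence Step 3 makes at most $2I=\mathcal O(\log(1/\epsilon))$ calls. All its search balls lie in the ball of (7), and each of its moves decreases $F$.

In Step 4, $\|g_j-\nabla f_j\|\le2\eta_0$ on $B(x,\rho_I)$ for every $j$. The last failure therefore verifies the hypothesis of Lemma 2.1 for the linear models, with $\sigma=\sigma_I+8\eta_0$. It follows that the output does not increase $F$ and is $(\sigma_I+10\eta_0)$-Pareto critical. By the choice of $\eta_0$, we have $\sigma_I+10\eta_0\le\epsilon$.

It remains to count queries. For $j\in\mathcal R$, the vector $g_j$ is computed at most $1+\Delta/(\eta_0R_j)=\mathcal O(\epsilon^{-e_j})$ times, and $f_j$ is not queried otherwise. For $j\notin\mathcal R$, there are $\mathcal O(\epsilon^{-1-1/\beta})$ calls to Algorithm 1. By Lemma 3.2, each uses $\mathcal O(\Gamma\min\{n,k_j\})$ models and values of $f_j$. In every call, $\Gamma=\mathcal O(\log(1/\epsilon))$ and $\rho_i^{\nu_j}/\eta_i\le\rho_0^{\nu_j}/\eta_0$, so
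$$k_j=\widetilde{\mathcal O}\big(\epsilon^{-2(1-\nu_j/\beta)/(1+3\nu_j)}\big).$$
Lemma 3.1 and (2) complete the proof. ∎

### 4.2 Lower Bounds

**Theorem 4.2.** *Fix $M$, $\Delta>0$, the exponents and an index $j$, and let $\epsilon$ be sufficiently small. Consider a randomized algorithm that is given all $f_i$ with $i\ne j$ in closed form and makes at most $Q$ queries to $f_j$. Suppose that it returns an $\epsilon$-solution with probability at least $1/2$ on every problem satisfying Assumptions 1 and 2.*

(a) *For value queries, if $\nu_j\ge\beta$ and $n\ge C\log^2(1/\epsilon)$, then $Q=\Omega(n\epsilon^{-e_j})$.*

(b) *For value queries, if $\nu_j=0$ and $n\ge C\log^2(1/\epsilon)$, then*
$$Q=\Omega\big(n\min\{n,\epsilon^{-2}\}\,\epsilon^{-1-1/\beta}/\log^2(n/\epsilon)\big).$$

(c) *For first-order queries, if $n\ge\epsilon^{-7}$, then $Q=\Omega(\epsilon^{-e_j})$.*

The proof uses a scalar function $\Phi=\Psi+\tau$. The function $\tau$ stores $T$ random vectors, each expensive to extract. The smooth function $\Psi$ hides the stationary points of $\Phi$ until all these vectors have been extracted. At the end, we move the nonconvexity of $\Phi$ into a known function, which can be assigned to another objective.

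**The variables.** Fix $H\in(1/(1+\beta),1)$. Take a complete binary tree with $T=2^K$ leaves, numbered $1,\dots,T$ from left to right. Leaves have level $0$, the root $o$ has level $K$, and the children of $v$ are $v0$ and $v1$. Assume $n\ge CK^2$, and put $d=\lfloor n/(8K+8)\rfloor$ and $N=\lfloor n/2\rfloor$.

At each level, the left children share one block of $d$ variables and the right children share another. The root has its own block. Write $B(v)$ for the block of $v$. There are two further blocks of level $0$, namely $a\in\mathbb R^d$ and $z\in\mathbb R^N$. For a block $B$ of level $l=l(B)$, put $\ell_l=2^{Hl}$ and $p_B=x_B/\ell_l$. Define
$$\mathcal C_0=\{x:\|p_B\|\le2\text{ for all }B\}.$$

Fix unit vectors $a_1,\dots,a_T\in\mathbb R^d$ with pairwise inner products at most $1/2$. By (F3), a maximal such family has at least $e^{d/8}\ge T$ members. Let $k$ be an integer with $1\le k\le N/(C\ln(nT))$. Draw independently a uniform unit vector $w_v\in\mathbb R^d$ for each node, and *rows* $g_{t,i}$ for each leaf:
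$$g_{t,i}\sim\mathcal N(0,(k/N)I_N)\quad(1\le i\le k),\qquad u_t=\frac1k\sum_ig_{t,i}.$$
Let $\mathcal G$ be the event that, for all $t,t',i$,
$$\|u_t\|\le1.1,\qquad\|g_{t,i}\|\le2\sqrt k,\qquad|\langle g_{t',i}-\mathbf 1_{t=t'}u_t,u_t\rangle|\le1/200.$$
The vector $g_{t',i}-\mathbf 1_{t=t'}u_t$ is a centered Gaussian independent of $u_t$, with covariance at most $(k/N)I$. Gaussian tail bounds and a union bound therefore give $\mathbb P(\mathcal G)\to1$ as $K\to\infty$.

**The smooth part.** Choose smooth functions $\xi,b:[0,\infty)\to[0,1]$ as follows.

- $\xi$ is nonincreasing, equals $1$ exactly on $[0,1/16]$, vanishes exactly on $[1/8,\infty)$, and has $|\xi'|\le32$.
- $b$ is nondecreasing, has slope $1$ on $[1/16,1/8]$, and is constant on $[1/4,\infty)$.

On the set where all $\|p_B\|\le4$, put $D_v=\|p_{B(v)}-w_v\|^2\le25$ and $E_t=\|z-u_t\|^2$. For a leaf $t$, define
$$W_t=\xi(E_t)D_t+25(1-\xi(E_t))+404\|a-a_t\|^2.$$
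For a node $v$ of level $l\ge1$, define
$$\begin{aligned}V_v&=\xi(D_{v0})W_{v1}+(1-\xi(D_{v0}))(W_{v0}+S_{l-1})+\ell_l\,b(D_{v0}),\\W_v&=\xi(D_{v1})\,\ell_lD_v+(1-\xi(D_{v1}))(V_v+25\ell_l)+\ell_l\,b(D_{v1}),\end{aligned}\tag{8}$$
where $S_0=25\cdot405$ and $S_l=2S_{l-1}+27\ell_l$. Descent on $W_v$ first finds $w_{v0}$, then $w_{v1}$, and only then sees $w_v$.

By induction, $0\le W_v\le S_l\le C2^l$. Moreover, $W_v$ is nondecreasing in each of the quantities $D_{v'}$ and $E_t$, because every switch selects the smaller alternative when $\xi=1$.

Let $\Pi(p)=\chi(\|p\|)p$, where $\chi$ is a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. Define $\Psi(x)$ by evaluating $U=W_o+\frac12\|z\|^2$ at the point $(\Pi p_B)_B$. Also define the nonrandom convex function
$$q(x)=C_1\sum_B2^{l(B)}\sqrt{1+\|p_B\|^2}.$$

**The stored vectors.** We use three choices of $\tau$. The first, for $k=1$, is
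$$\tau_{\rm lin}(a,z)=-\sum_t\xi(\|a-a_t\|^2)\langle u_t,\Pi z\rangle.$$
Its summands have disjoint supports. The second, $\tau_{\max}$, is the maximum of the *public piece*
$$\max\Big\{36\|a\|+1,\ \ 40\max_t\langle a_t,a\rangle+4\sqrt k\,(\|z\|-3)\Big\}$$
and the $kT$ *row pieces*
$$40\langle a_t,a\rangle-\langle g_{t,i},z\rangle-\frac{i}{200k}.$$
The third, $\tau_{\rm sm}$, is the Moreau envelope of $\tau_{\max}$ with parameter $\varsigma=10^{-6}k^{-2}$.

On $\mathcal G$, the last two functions are convex and $41\sqrt k$-Lipschitz, and $0\le\tau_{\max}-\tau_{\rm sm}\le10^{-3}$. Write $[\,\cdot\,]_\vartheta$ for the Hölder seminorm. Since $\nabla\tau_{\rm sm}$ is $\varsigma^{-1}$-Lipschitz,
$$[\nabla\tau_{\rm sm}]_\vartheta\le(82\sqrt k)^{1-\vartheta}\varsigma^{-\vartheta}\le Ck^{(1+3\vartheta)/2}.\tag{9}$$

**Lemma 4.3.** *For a sufficiently large constant $C_1$, the functions $\Psi+q$ and $\Psi+\tau_{\rm lin}+q$ are convex on the event $\mathcal G$. On this event, for each $\vartheta\in[0,1]$,*
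$$[\nabla\Psi]_\vartheta+[\nabla\tau_{\rm lin}]_\vartheta+[\nabla q]_\vartheta\le C_\vartheta\sum_{l=0}^K2^{l(1-H(1+\vartheta))}.\tag{10}$$
*The right-hand side is bounded independently of $K$ when $\vartheta\ge\beta$.*

*Proof.* For blocks $B,B'$ of levels $l\le l'$, the derivatives in $p$ satisfy
$$\|\partial_BU\|\le C2^l,\qquad\|\partial_B\partial_{B'}U\|\le C2^l.\tag{11}$$
Indeed, $B$ occurs explicitly in the recursion only at levels $l$ and $l+1$, where it contributes $\mathcal O(2^l)$. At higher levels, (8) combines the derivatives of the children with nonnegative weights of sum at most one. This gives the first bound. New second derivatives arise only at levels $l'$ and $l'+1$. If $l'\le l+1$, they are $\mathcal O(2^{l'})=\mathcal O(2^l)$. Otherwise they are bounded multiples of first derivatives in $B$. This gives the second bound.

Both $\Pi$ and its derivative are bounded and Lipschitz. So for $\vartheta>0$ and $\delta=\|x-x'\|$,
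$$\|\nabla_{x_B}\Psi(x)-\nabla_{x_B}\Psi(x')\|\le\frac C{\ell_l}\sum_{l'}2^{\min\{l,l'\}}\Big(\frac\delta{\ell_{l'}}\Big)^\vartheta\le C_\vartheta2^l\ell_l^{-1-\vartheta}\delta^\vartheta.$$
For $\vartheta=0$, the final bound follows directly from (11). The summands of $q$ obey the same estimate, and $\tau_{\rm lin}$ has bounded first and second derivatives. Summing over blocks proves (10).

In the variables $p$, the Hessian block $(B,B')$ of $\Psi$ or $\Psi+\tau_{\rm lin}$ has norm at most $C2^{\min\{l,l'\}}$. It vanishes unless $\|p_B\|\le4$ and $\|p_{B'}\|\le4$. Since $2^{\min\{l,l'\}}=2^{-|l-l'|/2}2^{l/2}2^{l'/2}$, the quadratic form in a direction $(e_B)_B$ is at least
$$-C\sum_{B:\ \|p_B\|\le4}2^{l(B)}\|e_B\|^2.$$
The Hessian of $q$ compensates for this when $C_1$ is large. ∎

**Lemma 4.4.** *On $\mathcal G$, and for each choice of $\tau$, every $x\in\mathcal C_0$ with $D_o\ge1/16$ satisfies $d(0,\partial\Phi(x)+N_{\mathcal C_0}(x))\ge1/8$.*

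*Proof.* We first show that every $(\zeta_a,\zeta_z)\in\partial\tau(a,z)$ satisfies $\|\zeta_a\|\le100$ and
$$\langle\zeta_z+u_t,z-u_t\rangle\ge-1/32\qquad\text{if }\|a-a_t\|\le1/8.\tag{12}$$
The bound on $\zeta_a$ follows from the definitions. For $\tau_{\rm lin}$, (12) holds because $\zeta_z=-u_t$.

For $\tau_{\max}$, the condition on $a$ implies $\|a\|\ge7/8$, $\langle a_t,a\rangle\ge0.99\|a\|$, and $\langle a_t-a_{t'},a\rangle\ge1/4$ for $t'\ne t$. Checking each piece at $u_t$, and averaging the row pieces of $t$ at $z$, gives
$$\tau_{\max}(a,u_t)\le40\langle a_t,a\rangle-\|u_t\|^2+\tfrac1{200},\qquad\tau_{\max}(a,z)\ge40\langle a_t,a\rangle-\langle u_t,z\rangle-\tfrac1{200}.$$
The subgradient inequality now yields (12) for both $\tau_{\max}$ and $\tau_{\rm sm}$.

We next find a direction along which all elements of $\partial\Phi(x)$ have component at least $1/8$. It will be $p_{B(v)}-w_v$, $a-a_t$ or $z-u_t$. Normal vectors have nonnegative components along these directions, so this suffices.

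Call a node $v$ *reached* if $D_v\ge1/16$ and $\nabla W_o-\nabla W_v$ is a nonnegative combination of gradients $\nabla D_{v'}$, where $v'$ is $v$, its sibling, or a node of higher level. The root is reached. Note that $\xi'=0$ wherever $\xi\in\{0,1\}$. At a reached node $v$ of level $l\ge1$, there are three possibilities.

1. If $\xi(D_{v1})=1$, then block $B(v)$ contributes only through $D_v$, with coefficient at least $\ell_l$. The component along $p_{B(v)}-w_v$ is at least $2\sqrt{D_v}\ge1/2$.
2. If $0<\xi(D_{v1})<1$, the same holds for $v1$, by monotonicity and $b'=1$. If $\xi(D_{v1})=0$ and $0<\xi(D_{v0})<1$, it holds for $v0$.
3. Otherwise $\xi(D_{v1})=0$ and $\xi(D_{v0})\in\{0,1\}$. Then $v0$ is reached if $\xi(D_{v0})=0$, and $v1$ is reached if $\xi(D_{v0})=1$.

It remains to consider a reached leaf $t$. If $\xi(E_t)=1$, the first argument applies. If $\|a-a_t\|\ge1/8$, the component along $a-a_t$ is at least $101-100$. In the remaining case $\|z-u_t\|>1/4$, and $\nabla_zW_o$ is a nonnegative multiple of $z-u_t$. By (12),
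$$\langle z+\zeta_z,z-u_t\rangle\ge\|z-u_t\|^2-\tfrac1{32}\ge\tfrac18\|z-u_t\|.\qquad∎$$

We now bound the information obtained from queries. Say that a leaf is *uncertain* if, given the information disclosed so far, its normalized rows $X_i=\sqrt{N/k}\,g_{t,i}$ have the following law. They are independent, and each is a standard Gaussian on an affine subspace, conditioned on a convex set. The codimensions sum to at most $Nk/10$, and the product of the probabilities of the convex sets is at least $e^{-Nk/20}$.

**Lemma 4.5.** *If $N\ge100$ and $t$ is uncertain, then every fixed $z$ satisfies $\mathbb P(\|u_t-z\|\le1/2)\le e^{-N/200}$ under the conditional law.*

*Proof.* Let $D\ge0.9Nk$ be the total dimension, and let $X=(X_1,\dots,X_k)$. Before conditioning on the convex sets, every point $y$ satisfies
$$\mathbb P(\|X-y\|^2\le D/2)\le e^{D/4}\,\mathbb Ee^{-\|X-y\|^2/2}\le e^{D/4}2^{-D/2}\le e^{-0.086Nk}.$$
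After conditioning, this probability is at most $e^{-0.036Nk}\le0.03$. Hence $\mathbb E\|X-\mathbb EX\|^2\ge0.43Nk$. By independence, $u_t=\sum_iX_i/\sqrt{Nk}$ has total variance at least $0.43$.

The variable $Y=\|u_t-z\|$ is $N^{-1/2}$-Lipschitz in $X$. By (F1), $\operatorname{Var}Y\le1/N$, so $\mathbb EY\ge0.6$. A second use of (F1) gives the claim. ∎

Say that $x$ *hits* $w_v$ if $\|\Pi p_{B(v)}-w_v\|\le1/2$, and *hits* $u_t$ if $\|\Pi z-u_t\|\le1/2$.

**Proposition 4.6.** *Consider an algorithm making $Q$ queries to $\Phi$. In each case below, the probability that its output hits $w_o$ tends to zero as $K\to\infty$.*

(i) *$\tau=\tau_{\rm lin}$, with $Q<NT/10$ value queries or $Q<T$ first-order queries.*

(ii) *$\tau=\tau_{\max}$, with $Q\le NkT/(100\ln(2kT))$ value queries.*

(iii) *$\tau=\tau_{\rm sm}$ and $N\ge Ck^3\ln(nT)$, with $Q<kT/10$ first-order queries.*

*Proof.* Fix the random seed. We define an ideal run in which leaves are gradually *opened*. Opening a leaf discloses all its rows.

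Let $t$ be the first unopened leaf. Call $v$ *late* if its rightmost leaf has index at least $t$. Let $\Psi^{[t]}$ be obtained by replacing $D_v$ for late $v$, and $E_{t'}$ for $t'\ge t$, by the constant $1$. The ideal run discloses the vectors $w_v$ that are not late, and answers with $\Psi^{[t]}$ in place of $\Psi$.

If a query hits neither $u_t$ nor a late $w_v$, then $\Psi=\Psi^{[t]}$ near it. To see this, move up from $t$, where $W_t=25+404\|a-a_t\|^2$. For each proper ancestor $v$, the child $v1$ is late, so $W_v$ equals $V_v$ plus a fixed constant. If $t$ is in the subtree of $v0$, then $v0$ is late and $V_v$ equals $W_{v0}$ plus a fixed constant. Otherwise, $D_{v0}$ and $W_{v0}$ contain no replaced quantity.

For each case, we give rules under which unopened leaves remain uncertain and, with probability tending to one, some leaf is never opened. Granting this, the late $w_v$ remain independent and uniform in the ideal run. By (F3) and Lemma 4.5, the probability that a query or the output hits a late $w_v$ or the current $u_t$ is at most
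$$(Q+1)(2Te^{-d/8}+e^{-N/200}).$$
This tends to zero because $Q\le n^2T$ and $n\ge CK^2$. The root is late as long as some leaf is unopened. So the proposition follows, provided the ideal answers for $\tau$ are also correct with probability tending to one.

*Case (i).* A query involves at most one leaf, determined by $a$. A value query discloses one linear measurement of its row, and we open the leaf once it has had $N/10$ measurements. A first-order query opens it immediately. Adaptive linear measurements leave independent Gaussians on affine subspaces, so unopened leaves are uncertain. The budget is too small to open all leaves.

*Case (ii).* Disclose the value of $\tau_{\max}$ and the index of the first maximal piece, in a fixed order. This gives one linear measurement of the winning row, if there is one, and a linear inequality on each other row.

For a leaf $t'$, let $\pi_{t'}$ be the probability of all its recorded inequalities under the Gaussian law conditioned only on its recorded measurements. Open the leaf when it has had $Nk/10$ measurements, or when $\pi_{t'}<e^{-Nk/20}$.

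To analyze this rule, fix a sequence $\iota$ of piece indices. Consider the auxiliary run that announces these indices and the values of these pieces, whether or not they are maximal, and uses the same opening rule. It makes only linear measurements of individual rows. Given its record, the rows are therefore independent Gaussians on affine subspaces.

The ideal run has index sequence $\iota$ exactly when the announced pieces are the first maximal ones, and then the two runs coincide. Given the record, this event is a product of convex conditions on the rows. Applying this observation to every prefix shows that unopened leaves are uncertain.

The first rule opens at most $10Q/(Nk)<T/2$ leaves. In an auxiliary run, a leaf opened by the second rule satisfies its recorded inequalities with conditional probability less than $e^{-Nk/20}$. So the probability that $T/2$ leaves are opened in this way and all satisfy them is at most $e^{-NkT/40}$. Summing over $\iota$, the ideal run opens every leaf with probability at most
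$$(kT+1)^Qe^{-NkT/40}\longrightarrow0.$$

*Case (iii).* Since $\|a_{t'}+a_{t''}\|\le\sqrt3<1.8$ for distinct leaves, at most one leaf satisfies $40\langle a_{t'},a\rangle>36\|a\|$ at a query. Disclose its first undisclosed row, if any. Answer with the Moreau envelope of the maximum of the public piece and the disclosed row pieces. Open a leaf once $k/10$ of its rows are disclosed. Undisclosed rows keep their original law, so unopened leaves are uncertain, and not all leaves are opened.

Except with probability $2QkTe^{-N/(C'k^3)}\to0$, where $C'$ is absolute, every query with $\|z\|\le7$ satisfies $|\langle g,z\rangle|\le1/(800k)$ for all previously undisclosed rows $g$. Suppose that this holds and that $\mathcal G$ occurs. Within distance $42\sqrt k\,\varsigma$ of a query, every omitted piece is then dominated by a retained one:

- If $\|z\|>7$, it is dominated by the second term of the public piece.
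- If $\|z\|\le7$ and it belongs to the selected leaf, it is dominated by the piece just disclosed. Their gap at the query is at least $1/(400k)$, and their difference is $4\sqrt k$-Lipschitz.
- Otherwise it is dominated by $36\|a\|+1$. The gap is at least $0.99$, and the difference is $82\sqrt k$-Lipschitz.

Each envelope depends only on values within distance $41\sqrt k\,\varsigma$. Hence the two envelopes agree near the query. ∎

**Proof of Theorem 4.2.** Use $\tau_{\rm lin}$ if $\nu_j\ge\beta$. Otherwise use $\tau_{\max}$ for (b) and $\tau_{\rm sm}$ for (c). We work on $\mathcal G$ and start at the origin.

*Assigning the objectives.* If $\beta_j\le\nu_j$, put $j^*=j$ and $s_j=\Phi$. If $\nu_j<\beta_j$, choose $j^*$ with $\beta_{j^*}=\beta$, and put
$$r_j=\Phi+q,\qquad s_{j^*}=-q.$$
All other terms are zero. Lemma 4.3 shows that $r_j$ is convex. Only $f_j$ is random, and querying it is equivalent to querying $\Phi$.

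Partition $\mathcal J$ into the distinct nonempty sets among $\{j\}$, $\{j^*\}$ and $\mathcal J\setminus\{j,j^*\}$. Let $G\le3$ be their number. Introduce variables $y\in\mathbb R^G$, with mean $\bar y$, and put $\kappa=1+\sup\|\nabla q\|=\mathcal O(T^{1-H})$. Add $\kappa(y_i-\bar y)$ to every objective in group $i$.

On $\mathcal C_0$, none of $\Phi$, $\Phi+q$ and $-q$ falls more than $D=CT$ below its initial value. Let $\mathcal C$ impose $x\in\mathcal C_0$ and $\kappa(y_i-\bar y)\ge-3D$ for all $i$. Unused coordinates are free, and all known terms equal $\delta_{\mathcal C}$. Every objective then has initial gap at most $4D$.

A point that is no worse than the origin satisfies $\kappa(y_i-\bar y)\le D$ for all $i$. These quantities sum to zero, so each is at least $-2D$. The constraints on $y$ are therefore inactive within distance less than $D/\kappa=\Omega(T^H)$ of such a point.

At a $0.01$-Pareto critical point where they are inactive, the $y$-component forces the total weight of each group to be within $0.01/\kappa$ of $1/G$. Hence $\gamma_j\ge0.32$ and $|\gamma_j-\gamma_{j^*}|\,\|\nabla q\|\le0.02$. It follows that
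$$d(0,\partial\Phi+N_{\mathcal C_0})\le0.03/0.32<1/8,$$
and Lemma 4.4 gives $D_o<1/16$. Thus a point that is no worse than the origin, and lies within $o(T^H)$ of a $0.01$-Pareto critical point, must hit $w_o$.

*Scaling.* Put $\rho=(C_2\epsilon)^{1/\theta_j}$. Replace each function $\varphi$ by $100\epsilon\rho\,\varphi(\cdot/\rho)$, and $\mathcal C$ by $\rho\mathcal C$. Let $T$ be the largest power of two with $400\epsilon\rho D\le\Delta$. Then Assumption 2 holds and $T\asymp\epsilon^{-1-1/\theta_j}$.

Scaling multiplies the $\vartheta$-Hölder seminorm of a gradient by $100\epsilon\rho^{-\vartheta}$. For $\beta\le\vartheta\le\theta_j$, this factor is at most $100/C_2$. For large $C_2$, (10) therefore verifies Assumption 1, except for $r_j$ when $\nu=\nu_j<\beta$. In that case the factor has order
$$\epsilon^{1-\nu/\beta}\asymp T^{-(\beta-\nu)/(1+\beta)}.$$
Since $1-H(1+\nu)<(\beta-\nu)/(1+\beta)$, the contribution of $\Psi+q$ tends to zero by (10). By (9), or by the Lipschitz bound for $\tau_{\max}$, the contribution of $\tau$ is at most $M/2$ whenever
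$$k\le C^{-1}\epsilon^{-2(1-\nu/\beta)/(1+3\nu)}.$$
Choose the largest $k$ allowed by this bound and by $k\le N/(C\ln(nT))$.

In unscaled units, the distance tolerance is $\epsilon/\rho=\mathcal O(T^{(1-\theta_j)/(1+\theta_j)})=o(T^H)$. So every $\epsilon$-solution hits $w_o$, and the output does so with probability at least $\mathbb P(\mathcal G)/2$.

Proposition 4.6(i) now proves (a), and also (c) for $\nu_j\ge\beta$. Part (ii) proves (b). For the rest of (c), we have $k\le\epsilon^{-2}$ and $n\ge\epsilon^{-7}$, so the dimension restrictions hold without reducing $k$. Part (iii) gives $Q=\Omega(kT)$, and $kT\asymp\epsilon^{-e_j}$ by (2). ∎

## 5 Applications

**Robust objectives.** The robust problems of [1] contain terms $\max_{z\in\mathcal Z_j}\langle x,z\rangle$, and the subproblem there requires a description of $\mathcal Z_j$. Suppose instead that a simulator returns only the robust objective value, and that $\mathcal Z_j$ is compact with diameter at most $M$. Then $\nu_j=0$, and Algorithm 2 needs $\widetilde{\mathcal O}(n^2\epsilon^{-1-1/\beta})$ values. In fixed dimension, hiding the uncertainty sets thus leaves the exponent of [1] unchanged.

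**Power regularizers.** Suppose that each $f_j$ is a possibly nonconvex loss with Lipschitz gradient, plus a term $\frac{\mu_j}{p}\|D_jx\|_p^p$ with $\mu_j>0$ and $1<p<2$. Then $\beta=1$ and $\nu_j=p-1$, so $e_j=4p/(3p-2)<4$. For the value $p=1.003$ used in [1], the exponent falls from about $334$ to about $3.98$, under the same criticality measure.

**The influence of a second objective.** Let $\beta_1=1$ and $\nu_1=0$. On its own, this objective costs $\widetilde\Theta(\epsilon^{-4})$ first-order queries in high dimension. Adding an explicitly known objective with $\beta_2=0.1$ raises this cost to $\widetilde\Theta(\epsilon^{-13})$. In the hard instance, the queried objective is convex.

## 6 Conclusions

We have determined the optimal exponent of every objective and shown that one method attains all of them. Up to logarithmic factors, extra information about one objective cannot reduce the worst-case first-order cost of another. For function values, the bounds are also tight in $n$ in the partially and the fully derivative-free models.

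For $0<\nu_j<\beta$, we have not proved that the factor $n$ in the number of values is necessary. The results concern query complexity: the method assumes exact values and known regularity bounds, and we have not counted the work of computing centroids. Closing that gap and developing an inexpensive adaptive implementation remain open.
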